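# The Worst-Case Misfit of the Least Squares Realization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much of an arbitrary record of $N$ real samples is an autonomous linear time-invariant model of order $n<N/2$ guaranteed to explain? For unrestricted poles, we show that the optimal least squares fit always captures at least the fraction $(2n-O(\log^2(n+1)))/N$ of the energy, whereas it captures less than $2n/N$ of a centered impulse. For large $n$, this doubles the guarantee of Fourier truncation. The main tool is a Gauss-type quadrature for arbitrary complex measures on an interval. It approximates the Fourier transform of such a measure on a time window by an exponential polynomial whose order is half the number of Nyquist samples, up to logarithmic terms. We also deduce that the worst relative squared Frobenius error in approximating a real $L\times L$ Hankel matrix by a Hankel matrix of rank at most $n$ is $1-n/L+o(1)$ as $L\to\infty$, just as for unstructured matrices.

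*Key words:* Least squares realization; Worst-case misfit; Gauss quadrature; Hankel low-rank approximation.

## 1 Introduction

Lagauw, Vanpoucke and De Moor [14] showed how to compute the globally optimal misfit of the *least squares (LS) realization problem*. We ask how large that optimum can be, and determine its worst case up to a logarithmic remainder.

### 1.1 Problem formulation

Let $\mathcal X_n\subset\mathbb R^N$ be the set of *model-compliant* sequences of order at most $n$, that is, the $\boldsymbol x$ that satisfy
$$x_{k+n}+a_1x_{k+n-1}+\dots+a_nx_k=0,\qquad k=0,\dots,N-n-1,$$
for some real $a_1,\dots,a_n$. Stability is not imposed. For $N>2n$, define the optimal squared misfit and its worst case by
$$s_n(\boldsymbol y)=\inf_{\boldsymbol x\in\mathcal X_n}\|\boldsymbol y-\boldsymbol x\|_2^2,\qquad \rho(N,n)=\sup_{\boldsymbol 0\ne\boldsymbol y\in\mathbb R^N}\frac{s_n(\boldsymbol y)}{\|\boldsymbol y\|_2^2}.$$

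Two results of [14] motivate this quantity. First, a nonzero optimal misfit decreases strictly with the order [14, Corollary 1], but no rate is given. Second, the misfit of a minimizer arises by filtering a signal of only $N-2n$ samples twice [14, Theorem 1 and Lemma 3]. The degrees of freedom of the data thus split into $2n$ for the fit and $N-2n$ for the misfit.

*Does the fit always receive its share $2n/N$ of the energy as well?*

Counting parameters cannot decide this. Any proper linear subspace misses some data completely, and for $n=1$ the captured fraction can be exponentially small in $N$ (Example 2).

### 1.2 Contributions and outline

Our results are the following.

1. A finite complex measure on an interval has a quadrature rule for bandlimited functions of order $D/2+O(\log(D+2)\log((D+2)/\varepsilon))$. Here $D$ is the time-bandwidth product and $\varepsilon$ is the error relative to the total variation. The nodes may be complex and confluent (Theorem 1).
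2. For all $N>2n$, we have $1-2n/N<\rho(N,n)\le 1-2n/N+O(\log^2(n+1)/N)$, and a logarithmic remainder is unavoidable (Theorem 2). The guaranteed fraction is therefore asymptotic to $2n/N$ as $n\to\infty$, uniformly in $N$.
3. For real square matrices and the Frobenius norm, preserving Hankel structure costs asymptotically nothing in the worst case (Theorem 3).

Section 2 relates quadrature rules to model-compliant data, and Section 3 constructs the rules. Sections 4 and 5 prove the upper and lower bounds on $\rho$. Section 6 treats Hankel matrices, Section 7 gives examples, and Section 8 concludes. Throughout, $C,C_0,C_1,C_2$ and the constants in $O(\cdot)$ are absolute, and $\log$ is the natural logarithm.

### 1.3 Background and literature overview

Exact approaches to LS realization compute or count the critical points for given data [7,14,18]. The elementary bound valid for all data comes from Fourier truncation. Keeping the strongest frequencies, in conjugate pairs, captures at least the fraction $(n-1)/N$, and it captures at most $n/N$ of an impulse. A recent comparison of Fourier truncation with Hankel approximation is given in [12]. For unstructured $L\times L$ matrices, the Eckart–Young theorem [8] gives the worst case $1-n/L$, but the truncated singular value decomposition does not preserve Hankel structure.

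The leading term of our *lower* bound on $\rho$ is a discrete form of known pointwise inequalities for exponential sums, due to Borwein and Erdélyi [5]; see also [9]. Our contributions are the matching upper bound and the logarithmic correction.

A fixed basis needs $D+O(\log D\log(1/\varepsilon))$ terms for bandlimited functions on a window of $D$ Nyquist samples [13,15]. The work closest to Theorem 1 is that of Beylkin and Monzón [3], who constructed Gauss-type quadratures for exponentials and *positive* measures. Algorithms for sign-changing weights and general functions appear in [4,16,19]. Trefethen [20] surveys the factor of two gained by free poles, including its proofs for special classes of functions. We know of no earlier a priori bound with leading term $D/2$ that holds for every measure.

Without positivity, the Gram matrices behind Gauss quadrature can be singular. We remove this obstacle by a small random perturbation of the measure, estimated with the one- and two-site averaging argument from localization theory [1,21]. We also use the classical error formula for Padé approximation and Newman's exponential clustering of zeros [17].

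## 2 Model Dynamics and Quadrature Rules

### 2.1 Captured energy

Multiplying characteristic polynomials shows that $\mathcal X_n+\mathcal X_m\subset\mathcal X_{n+m}$. Since $\mathcal X_n$ is closed under scaling,
$$s_n(\boldsymbol y)=\|\boldsymbol y\|_2^2-\gamma_n(\boldsymbol y)^2,\qquad \gamma_n(\boldsymbol y)=\sup_{\boldsymbol 0\neq\boldsymbol x\in\mathcal X_n}\frac{|\boldsymbol y^{\mathsf T}\boldsymbol x|}{\|\boldsymbol x\|_2}.\tag{1}$$
We call $\gamma_n(\boldsymbol y)^2$ the *captured energy*.

### 2.2 Quadrature rules

A *rule of order $m$* is a functional on holomorphic functions of the form
$$Q(G)=\sum_j\sum_{l<m_j}c_{jl}\,G^{(l)}(\omega_j),\qquad \sum_j m_j\le m,$$
with complex nodes $\omega_j$ and weights $c_{jl}$. Applied to $G(\omega)=e^{it\omega}$, it gives an *exponential polynomial of order $m$*, namely $\sum_jp_j(t)e^{i\omega_jt}$ with $\deg p_j<m_j$.

Samples of this function at unit spacing are annihilated by $\prod_j(z-e^{i\omega_j})^{m_j}$, where $z$ is the forward shift. Their real and imaginary parts are annihilated by the product of this polynomial and its conjugate, so they belong to $\mathcal X_{2m}$.

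## 3 Gauss Quadrature for Complex Measures

We write $\|\mu\|$ for the total variation of a measure and $\|G\|_K$ for the maximum of $|G|$ on $K$.

### 3.1 Random diagonal perturbations

**Lemma 1** *Let $\boldsymbol S=\boldsymbol S^{\mathsf T}\in\mathbb C^{m\times m}$. Let $\xi_1,\dots,\xi_m$ be independent and uniformly distributed on discs centered at $0$ with radii at least $r$. Then every entry of $\boldsymbol\Gamma=(\boldsymbol S+\operatorname{diag}(\xi_j))^{-1}$ satisfies $\mathbb E|\Gamma_{jk}|\le 3/r$.*

**PROOF.** Almost surely, all principal submatrices are invertible. For fixed $\alpha\in\mathbb C$, the mean of $|\xi_j+\alpha|^{-1}$ is largest at $\alpha=0$, so it is at most $2/r$. By the Schur complement formula, $\Gamma_{jj}=(\xi_j+\alpha)^{-1}$ with $\alpha$ independent of $\xi_j$. Hence $\mathbb E|\Gamma_{jj}|\le2/r$.

For $j\ne k$, the same formula and symmetry give
$$\begin{bmatrix}\Gamma_{jj}&\Gamma_{jk}\\ \Gamma_{jk}&\Gamma_{kk}\end{bmatrix}=\begin{bmatrix}\xi_j+\alpha_1&\alpha_2\\ \alpha_2&\xi_k+\alpha_3\end{bmatrix}^{-1},$$
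where $\alpha_1,\alpha_2,\alpha_3$ do not depend on $\xi_j,\xi_k$. The determinant of this block equals $\Gamma_{jj}/(\xi_k+\alpha_3)$, so
$$\Gamma_{jk}^2=\Gamma_{jj}\left(\Gamma_{kk}-\frac1{\xi_k+\alpha_3}\right).$$
By the Cauchy–Schwarz inequality, $\mathbb E|\Gamma_{jk}|\le\sqrt{(2/r)(4/r)}<3/r$. ∎

### 3.2 Using every zero twice

Interpolation at the $m$ zeros of a function $\Phi$ gives a rule of order $m$ whose error is controlled by $\Phi$. The next lemma gives a rule of the same order whose error is controlled by $\Phi^2$.

**Lemma 2** *Let $K=[-1+\eta,1-\eta]$ with $0<\eta<1$. Let $\Phi$ be holomorphic near the closed unit disc, with $m\ge1$ zeros in the open disc, counted with multiplicity, and none on the circle. For every complex measure $\mu$ on $K$ with $\|\mu\|\le1$ and every $0<\delta\le1$, there is a rule $Q$ of order $m$ such that, for all entire $G$,*
$$\left|\int G\,d\mu-Q(G)\right|\le\delta\|G\|_K+\frac{14m^3}{\eta\delta}\,\|\Phi\|_K^2\,\max_{|s|=1}\frac{|G(s)|}{|\Phi(s)|^2}.\tag{2}$$

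**PROOF.** Write $\Phi=u\chi$, where $\chi$ is a monic polynomial of degree $m$ and $u$ has no zeros on the closed disc. Put
$$V=\{up:\deg p<m\},\qquad U=\{up:\deg p\le m\}=V\oplus\mathbb C\Phi.$$
Choose $x_1,\dots,x_m\in K$ that maximize $|\det[u(x_j)x_j^{k-1}]_{j,k=1}^m|$. By Cramer's rule, the basis $\ell_1,\dots,\ell_m$ of $V$ that is dual to evaluation at these points satisfies $\|\ell_j\|_K\le1$.

*Perturbing the measure.* Let $\nu$ be $\mu$ plus point masses $\xi_j$ at the $x_j$, where the $\xi_j$ are independent and uniform on $|\xi|\le\delta/m$. Then $\|\nu-\mu\|\le\delta$ and $\|\nu\|\le2$. Consider the symmetric pencil
$$\boldsymbol H(s)=\left[\int(s-x)\ell_j(x)\ell_k(x)\,d\nu(x)\right]_{j,k}=s\boldsymbol H_0-\boldsymbol H_1.$$
Its random part is $\operatorname{diag}((s-x_j)\xi_j)$. For $|s|=1$, Lemma 1 therefore applies with $r=\eta\delta/m$. Also, $\boldsymbol H_0$ is almost surely invertible. By Tonelli's theorem, we can fix the $\xi_j$ such that $\boldsymbol H_0$ is invertible and
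$$\frac1{2\pi}\int_{|s|=1}\sum_{j,k}\left|(\boldsymbol H(s)^{-1})_{jk}\right|\,|ds|\le\frac{3m^3}{\eta\delta}.\tag{3}$$
A pole of $\boldsymbol H(s)^{-1}$ on the circle would make this integral infinite. Hence $\boldsymbol H(s)$ is invertible whenever $|s|=1$.

*The remainder.* Since $\boldsymbol H_0$ is invertible, the $\psi\in U$ with $\int\psi v\,d\nu=0$ for all $v\in V$ form a line. It is spanned by a function $\Psi=ua$ with $a$ monic of degree $m$. Put $b_j=\int\Phi\ell_j\,d\nu$ and, for $|s|=1$,
$$\Psi_s(x)=\Phi(x)-(s-x)\sum_j(\boldsymbol H(s)^{-1}\boldsymbol b)_j\,\ell_j(x).$$
This function belongs to $U$ and satisfies $\int\Psi_s\ell_k\,d\nu=0$ for every $k$, so it is a multiple of $\Psi$. As $\Psi_s(s)=\Phi(s)\ne0$, we get $\Psi(s)\ne0$ and $\Psi(x)/\Psi(s)=\Psi_s(x)/\Phi(s)$. Expanding the square gives
$$e(s):=\int\frac{\Psi(x)^2}{\Psi(s)^2}\frac{d\nu(x)}{s-x}=\frac1{\Phi(s)^2}\left(\int\frac{\Phi(x)^2}{s-x}\,d\nu(x)-\boldsymbol b^{\mathsf T}\boldsymbol H(s)^{-1}\boldsymbol b\right).$$
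Using $|b_j|\le2\|\Phi\|_K$ and (3), we find
$$\frac1{2\pi}\int_{|s|=1}|\Phi(s)^2e(s)|\,|ds|\le\left(\frac2\eta+\frac{12m^3}{\eta\delta}\right)\|\Phi\|_K^2.\tag{4}$$

*The rule.* Denote divided differences by $f[s,x]=(f(s)-f(x))/(s-x)$. Then
$$F(s):=\int\frac{d\nu(x)}{s-x}-e(s)=\frac1{\Psi(s)^2}\int(\Psi(s)+\Psi(x))\,\Psi[s,x]\,d\nu(x).$$
We have $\Psi[s,x]=a(s)u[s,x]+u(x)a[s,x]$. As a function of $x$, the last term lies in $V$, so its integral against $\Psi\,d\nu$ vanishes. Consequently,
$$F(s)=\frac1{a(s)}\left(\frac1{u(s)}\int\Psi[s,x]\,d\nu(x)+\frac1{u(s)^2}\int\Psi(x)u[s,x]\,d\nu(x)\right).$$
The bracket is holomorphic near the closed disc. By the residue theorem,
$$Q(G)=\frac1{2\pi i}\oint_{|s|=1}G(s)F(s)\,ds$$
is a rule of order $m$, with nodes at the zeros of $a$ inside the disc. Cauchy's formula gives $\int G\,d\nu-Q(G)=\frac1{2\pi i}\oint Ge\,ds$. Together with (4) and $\|\nu-\mu\|\le\delta$, this proves (2). ∎

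### 3.3 Bandlimited functions

**Theorem 1 (Half the Nyquist count)** *Let $I\subset\mathbb R$ be a compact interval of length $|I|>0$, let $T>0$ and $0<\varepsilon\le1$, and put $D=|I|T/(2\pi)$. For every finite complex measure $\mu$ on $I$, there is a rule $Q$ of order*
$$m\le\frac D2+C_0\log(D+2)\log\frac{D+2}{\varepsilon}\tag{5}$$
*such that $|\int G\,d\mu-Q(G)|\le\varepsilon\|\mu\|$ for every entire $G$ with $|G(\omega)|\le e^{T|\operatorname{Im}\omega|/2}$.*

*In particular, $\int e^{it\omega}d\mu(\omega)$ is within $\varepsilon\|\mu\|$ of an exponential polynomial of order $m$, uniformly for $|t|\le T/2$.*

**PROOF.** Assume $\|\mu\|=1$ and put $R=\lceil D/4\rceil+1\ge2$. Substitute $\omega=\omega_0+4\pi Rs/T$, where $\omega_0$ is the midpoint of $I$. In the variable $s$, the measure is supported on $K=[-1+1/R,1-1/R]$, and $|G|\le e^{2\pi R|\operatorname{Im}s|}$. We apply Lemma 2 with
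$$\Phi(s)=\cos(\pi Rs)\,B(s)^p,\qquad B(s)=\prod_{j=-J}^{J}\frac{s-\tanh j}{1-s\tanh j},\qquad J=\left\lceil\tfrac12\log(2R)\right\rceil,$$
where the integer $p\ge1$ is chosen below. The number of zeros in the disc is $m=2R+p(2J+1)\le5Rp$.

A point of $K$ has the form $\tanh v$ with $|v|\le J$. There the factors of $B$ equal $\tanh(v-j)$, and one of them has modulus at most $\tanh\frac12<\frac12$. Thus $\|\Phi\|_K\le2^{-p}$.

On the circle, $|B|=1$. Write $Rs=\sigma+i\tau$, so that $|\Phi(s)|^2=\cos^2\pi\sigma+\sinh^2\pi\tau$.

- If $|\tau|\le\frac12$, then $0\le R-|\sigma|\le\tau^2/R\le\frac18$. Hence $\cos^2\pi\sigma\ge\frac12$ and $|\Phi(s)|^2\ge\frac12\cosh2\pi\tau$.
- If $|\tau|\ge\frac12$, then $\sinh^2\pi\tau\ge\frac14(1-e^{-\pi})^2e^{2\pi|\tau|}$.

In both cases $|\Phi(s)|^2\ge e^{2\pi|\tau|}/5$, so $|G/\Phi^2|\le5$ on the circle.

Take $\eta=1/R$ and $\delta=\varepsilon/2$. Since $p^3\le4\cdot2^p$, the right-hand side of (2) is at most
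$$\frac\varepsilon2+\frac{140\,m^3R}{4^{p}\,\varepsilon}\le\frac\varepsilon2+\frac{70000\,R^4}{2^{p}\,\varepsilon}.$$
This is at most $\varepsilon$ for $p=\lceil\log_2(140000R^4/\varepsilon^2)\rceil$. As $2R\le D/2+4$, the bound (5) follows. ∎

**Example 1** The usual rank argument shows that the leading term $D/2$ cannot be lowered. The uniform probability measure on $[-\Omega,\Omega]$ has transform $\sin(\Omega t)/(\Omega t)$. Its samples at $t=k\pi/\Omega$, $|k|\le D/2$, generate a Toeplitz matrix of size $q=\lfloor D/2\rfloor+1$ that equals the identity. Entrywise errors below $1/q$ leave this matrix invertible. An exponential polynomial of order $m$ gives rank at most $m$, so $\varepsilon<1/q$ forces $m>D/2$.

## 4 The Worst-Case Misfit

The following theorem is our main result.

**Theorem 2** *Let $n\ge1$, $N>2n$ and $M=\min\{n,\lceil N/2\rceil-n\}$. Then*
$$1-\frac{2n}N+\frac{\log(M+1)}{500\,N}\;\le\;\rho(N,n)\;\le\;1-\frac{2n}N+\frac{C\log^2(n+1)}N.\tag{6}$$
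*The lower bound holds already for the unit impulse at index $\lceil N/2\rceil-1$.*

We prove the upper bound here and the lower bound in Section 5.

Extend $\boldsymbol y$ by zero to $\mathbb Z$. For $A\subset[0,\pi]$, let $\Pi_A$ be the ideal filter with passband $A\cup(-A)$. It is an orthogonal projector on $\ell^2(\mathbb Z)$, with entries
$$(\Pi_A)_{kj}=\frac1\pi\int_A\cos((k-j)\omega)\,d\omega.\tag{7}$$

**Lemma 3** *There is a constant $C_1\ge3$ with the following property. Let $A\subset[0,\pi]$ be a union of $r$ disjoint intervals of total length $\beta>0$, and suppose that*
$$\frac N2>n\ge\frac{\beta N}{2\pi}+C_1r\log^2(n+1).\tag{8}$$
*For $\boldsymbol y\in\mathbb R^N$, put $E=\|\Pi_A\boldsymbol y\|_2^2$, and let $\boldsymbol v$ be the restriction of $\Pi_A\boldsymbol y$ to $0,\dots,N-1$. Then*

1. *some $\boldsymbol x\in\mathcal X_n$ satisfies $\|\boldsymbol x-\boldsymbol v\|_2\le\sqrt E/(8n)$;*
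2. *$\gamma_n(\boldsymbol y)^2\ge\left(1-\frac1{2n}\right)E$.*

**PROOF.** We may assume $E>0$. Condition (8) implies $n\ge2$. With $k_0=(N-1)/2$, define
$$Y(\omega)=\sum_ky_ke^{i(k-k_0)\omega},\qquad d\mu=\frac1\pi\overline{Y(\omega)}\,d\omega\ \text{ on }A.$$
By (7), Parseval's identity and the Cauchy–Schwarz inequality,
$$v_k=\operatorname{Re}\int e^{i(k-k_0)\omega}d\mu,\qquad\int Y\,d\mu=E,\qquad\|\mu\|\le\sqrt{\beta E/\pi}\le\sqrt{2nE/N}.$$

Put $\kappa=1/(8n)$ and $\varepsilon=\kappa/\sqrt{2n}$, so that $\varepsilon\sqrt N\|\mu\|\le\kappa\sqrt E$. Apply Theorem 1 with $T=N$ on each interval of $A$, and let $Q$ be the sum of the resulting rules. The numbers $D$ add up to $\beta N/(2\pi)\le n$. Hence the order $m$ of $Q$ satisfies
$$2m\le\frac{\beta N}{2\pi}+2rC_0\log(n+2)\log\frac{n+2}\varepsilon\le n,$$
provided that $C_1$ is a sufficiently large absolute constant. By Section 2.2, the sequence $x_k=\operatorname{Re}Q(e^{i(k-k_0)\omega})$ belongs to $\mathcal X_n$. It satisfies $|x_k-v_k|\le\varepsilon\|\mu\|$ for $0\le k<N$, which proves the first claim.

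For the second claim, we apply the same rule to $Y$ itself. Write $\gamma=\gamma_n(\boldsymbol y)$. For each complex $\omega$, the real and imaginary parts of $(e^{i(k-k_0)\omega})_k$ lie in $\mathcal X_2\subset\mathcal X_n$. Applying (1) to both parts gives
$$|Y(\omega)|\le\gamma\sqrt N\,e^{N|\operatorname{Im}\omega|/2}.$$
The error bound of $Q$ therefore yields
$$\boldsymbol y^{\mathsf T}\boldsymbol x=\operatorname{Re}Q(Y)\ge E-\varepsilon\gamma\sqrt N\|\mu\|\ge E-\kappa\gamma\sqrt E.$$
On the other hand, $\boldsymbol y^{\mathsf T}\boldsymbol x\le\gamma\|\boldsymbol x\|_2\le\gamma(1+\kappa)\sqrt E$. Thus $\gamma^2\ge E/(1+2\kappa)^2\ge(1-4\kappa)E$. ∎

The passband contains about $\beta N/\pi$ frequencies of the length-$N$ Fourier transform. Lemma 3 captures its energy with about half that many poles, whatever the data.

**Proof of Theorem 2, upper bound.** Put $n'=n-2C_1\log^2(n+1)$ and $C=4C_1+3$. If $n'\le0$, the claim follows from $\rho\le1$. Otherwise, let $\beta=2\pi n'/N<\pi$ and
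$$A_\theta=[\theta,\theta+\beta]\bmod\pi,\qquad0\le\theta<\pi.\tag{9}$$
Each $A_\theta$ consists of at most two intervals, so (8) holds. For uniformly distributed $\theta$, a given frequency lies in $A_\theta$ with probability $\beta/\pi$. Some $\theta$ therefore gives $E\ge(2n'/N)\|\boldsymbol y\|_2^2$. By Lemma 3,
$$\gamma_n(\boldsymbol y)^2\ge\frac{2n'-1}N\|\boldsymbol y\|_2^2.$$
Since $1\le3\log^2(n+1)$, the claim follows from (1). ∎

This supplies a rate for the decrease established in [14, Corollary 1], once the increment in the order exceeds an absolute constant.

**Corollary 1** *For $\boldsymbol y\in\mathbb R^N$, $n,m\ge1$ and $N>2(n+m)$,*
$$s_{n+m}(\boldsymbol y)\le\left(1-\frac{2m-C\log^2(m+1)}N\right)s_n(\boldsymbol y).$$

**PROOF.** For every $\boldsymbol x\in\mathcal X_n$, we have $s_{n+m}(\boldsymbol y)\le s_m(\boldsymbol y-\boldsymbol x)\le\rho(N,m)\|\boldsymbol y-\boldsymbol x\|_2^2$. Take the infimum over $\boldsymbol x$. ∎

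## 5 The Centered Impulse

A fit that captures nearly $2n/N$ of a centered impulse turns out to have a spectrum close to an indicator function. The edges of that indicator carry a logarithmic cost, as in the phase transition energy of [2].

### 5.1 The cost of a band edge

**Lemma 4** *Let $S\subset\mathbb Z/L\mathbb Z$ have $n$ elements, where $1\le n<L$, and put $M=\min\{n,L-n\}$. Write $1_S(j)=\sum_{k=0}^{L-1}\sigma_ke^{2\pi ijk/L}$ and $\kappa_k=k(L-k)/L$. Then*
$$\sum_{k=0}^{L-1}\kappa_k|\sigma_k|^2\ge\frac{\log(M+1)}{16\pi^2}.$$

**PROOF.** Let $d(h)$ count the $j$ for which exactly one of $j$ and $j+h$ lies in $S$. Parseval's identity gives
$$d(h)=4L\sum_k|\sigma_k|^2\sin^2(\pi hk/L).$$
Applied to the indicator of $k$ consecutive residues, it also gives $\sum_{h=1}^{L-1}\sin^2(\pi hk/L)/\sin^2(\pi h/L)=k(L-k)$. Hence
$$\sum_k\kappa_k|\sigma_k|^2=\sum_{h=1}^{L-1}\frac{d(h)}{4L^2\sin^2(\pi h/L)}\ge\frac1{4\pi^2}\sum_{h=1}^M\frac{d(h)}{h^2}.\tag{10}$$

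We claim that $\sum_{h=1}^Hd(h)\ge H^2/4$ for $1\le H\le M$. Consider the windows $\{j,\dots,j+H\}$, and put $q=\lfloor(H+1)/2\rfloor$. If some window contains exactly $q$ points of $S$, it alone contributes $q(H+1-q)\ge H^2/4$ pairs.

Otherwise, all windows contain fewer than $q$ points of $S$, or all contain more, because the count changes by at most one as a window slides. In the first case, each $j\in S$ has at least $H/2$ points outside $S$ among its next $H$ successors. In the second case, the same holds with $S$ and its complement exchanged. Either way, the sum is at least $MH/2\ge H^2/4$.

Since $H^2=\sum_{h=1}^H(2h-1)$, summation by parts now gives
$$\sum_{h=1}^M\frac{d(h)}{h^2}\ge\sum_{h=1}^M\frac{2h-1}{4h^2}\ge\frac14\log(M+1).$$
Substitute this into (10). ∎

### 5.2 Low-rank Toeplitz matrices

**Lemma 5** *Let $\boldsymbol T=[t_{j-k}]$ be a real $L\times L$ Toeplitz matrix of rank at most $n$, with $1\le n<L$ and $t_0=n/L$. With $M=\min\{n,L-n\}$,*
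$$L\sum_{|k|<L}t_k^2\ge n+\frac{\log(M+1)}{500}.$$

**PROOF.** Let $\boldsymbol P$ be an orthogonal projector of rank $n$ with $\boldsymbol P\boldsymbol T=\boldsymbol T$. Then $\operatorname{tr}(\boldsymbol P\boldsymbol T)=n$, so $\|\boldsymbol T-\boldsymbol P\|_F^2=\|\boldsymbol T\|_F^2-n$. As $\|\boldsymbol T\|_F^2=\sum(L-|k|)t_k^2$, we obtain
$$L\sum t_k^2=n+\Delta,\qquad\Delta=\|\boldsymbol T-\boldsymbol P\|_F^2+\sum|k|\,t_k^2.$$
Replacing $\boldsymbol T$ by its symmetric part, with $\boldsymbol P$ fixed, increases neither term of $\Delta$. The rank of $\boldsymbol T$ is not used again, so in bounding $\Delta$ from below we may assume $t_{-k}=t_k$.

Following R. Chan [6], let $\boldsymbol Z$ be the circulant with first column $c_0=t_0$ and $c_k=t_k+t_{k-L}$ for $0<k<L$. It is symmetric, and $\|\boldsymbol Z-\boldsymbol T\|_F^2=\sum|k|t_k^2$. Thus $\|\boldsymbol Z-\boldsymbol P\|_F^2\le2\Delta$.

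By the Hoffman–Wielandt inequality [11], the Euclidean distance between the ordered spectra of two real symmetric matrices is at most their Frobenius distance. The eigenvalues of $\boldsymbol Z$ are $\sum_kc_ke^{2\pi ijk/L}$, $j=0,\dots,L-1$ [10]. They therefore lie within $\sqrt{2\Delta}$ of the indicator of some $n$-element set $S$. In the notation of Lemma 4, this says that $L\sum|c_k-\sigma_k|^2\le2\Delta$. Since $\kappa_k\le L/4$,
$$\sum\kappa_k|c_k-\sigma_k|^2\le\Delta/2.$$

The Cauchy–Schwarz inequality gives $\kappa_kc_k^2\le kt_k^2+(L-k)t_{k-L}^2$ for $0<k<L$, and so $\sum\kappa_kc_k^2\le\Delta$. By the triangle inequality,
$$\sum\kappa_k|\sigma_k|^2\le(1+2^{-1/2})^2\Delta\le3\Delta.$$
Lemma 4 and $48\pi^2<500$ complete the proof. ∎

**Proof of Theorem 2, lower bound.** Let $L=\lceil N/2\rceil>n$, let $\boldsymbol y$ be the unit impulse at index $L-1$, and put $\Delta_0=\log(M+1)/500\le n$. Take $\boldsymbol x\in\mathcal X_n$ with $x_{L-1}\ne0$, scaled so that $x_{L-1}=n/L$.

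The numbers $t_k=x_{L-1+k}$, $|k|<L$, define a Toeplitz matrix. Its rank is at most $n$, because the recurrence expresses all its columns through $n$ of them. By Lemma 5,
$$\frac{(\boldsymbol y^{\mathsf T}\boldsymbol x)^2}{\|\boldsymbol x\|_2^2}\le\frac{n^2}{L(n+\Delta_0)}\le\frac{n-\Delta_0/2}L\le\frac{2n-\Delta_0}N.$$
Now apply (1). ∎

## 6 Hankel Matrices in the Frobenius Norm

The Frobenius norm of a Hankel matrix weights the samples unequally. The weights vary slowly enough for the band selection of Section 4 to remain effective.

**Theorem 3** *Let $1\le n<L$. For every real $L\times L$ Hankel matrix $\boldsymbol Y$, there is a real Hankel matrix $\widehat{\boldsymbol Y}$ of rank at most $n$ with*
$$\|\boldsymbol Y-\widehat{\boldsymbol Y}\|_F^2\le\left(1-\frac nL+C_2\Big(\frac{\log L}L\Big)^{1/3}\right)\|\boldsymbol Y\|_F^2.$$
*For the exchange matrix, no matrix of rank at most $n$, Hankel or not, achieves a factor below $1-n/L$.*

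**PROOF.** The last claim follows from [8], since all singular values of the exchange matrix equal one.

Put $N=2L-1$. Let $w_k=\min\{k+1,N-k\}$ for $0\le k<N$ and $w_k=0$ for all other $k\in\mathbb Z$, and let $W=\operatorname{diag}(\sqrt{w_k})$. If $\boldsymbol y$ generates $\boldsymbol Y$, then $\|\boldsymbol Y\|_F=\|W\boldsymbol y\|_2$, which we normalize to one. Set
$$q=\lceil L^{2/3}(\log L)^{1/3}\rceil\ge\sqrt L,\qquad n_1=n-2q,\qquad n'=n_1-2C_1\log^2L.$$
Then $n-n'=O(q)$. If $n'<q$, the choice $\widehat{\boldsymbol Y}=\boldsymbol 0$ suffices, so assume $n'\ge q$.

Split $\boldsymbol y=\boldsymbol y'+\boldsymbol y''$, where $\boldsymbol y''$ keeps the first $q$ and the last $q$ samples. The Hankel matrix of $\boldsymbol y''$ has rank at most $2q$, and $\|\boldsymbol y'\|_2^2\le1/q$.

Let $\Pi_\theta=\Pi_{A_\theta}$, with $A_\theta$ as in (9), $\beta=2\pi n'/N$, and $\theta$ uniform on $[0,\pi)$. We have
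$$\|W(\boldsymbol y'-\Pi_\theta\boldsymbol y')\|_2\le\|(I-\Pi_\theta)W\boldsymbol y'\|_2+\|(W\Pi_\theta-\Pi_\theta W)\boldsymbol y'\|_2.\tag{11}$$
The first term on the right has mean square $(1-\beta/\pi)\|W\boldsymbol y'\|_2^2\le1-n'/L$.

For the second term, put $\theta'=(\theta+\beta)\bmod\pi$, which is also uniformly distributed. By (7), entry $k$ of $(W\Pi_\theta-\Pi_\theta W)\boldsymbol y'$ equals $\operatorname{Im}(F_k(\theta')-F_k(\theta))$, where
$$F_k(\varphi)=\sum_{j\ne k}\frac{\sqrt{w_k}-\sqrt{w_j}}{\pi(k-j)}\,y_j'\,e^{i(k-j)\varphi}.$$
The function $|F_k|$ is even, and $(\sqrt{w_k}-\sqrt{w_j})^2\le|w_k-w_j|\le\min\{|k-j|,L\}$. By Parseval's identity, the second term in (11) has mean square at most
$$\frac8{\pi^2}\|\boldsymbol y'\|_2^2\sum_{h\ge1}\frac{\min\{h,L\}}{h^2}\le\frac{\log L+2}q.$$

By Minkowski's inequality, some $\theta$ makes (11) at most $\sqrt{1-n'/L}+\sqrt{(\log L+2)/q}$. For this $\theta$, Lemma 3 provides $\boldsymbol x\in\mathcal X_{n_1}$ with
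$$\|W(\boldsymbol x-\Pi_\theta\boldsymbol y')\|_2\le\frac{\sqrt L}{8n_1\sqrt q}\le\frac1{\sqrt q}.$$
The Hankel matrix $\widehat{\boldsymbol Y}$ of $\boldsymbol x+\boldsymbol y''$ has rank at most $n_1+2q=n$. Its squared error is at most $1-n/L+O(q/L+\sqrt{(\log L)/q})$, which is the stated bound. ∎

## 7 Examples

**Example 2** At order one, the fit can fall far short of its share. Let $N=4q+1$, and let $\boldsymbol y$ hold the coefficients of $y(z)=z^q(1-z^2)^q$. Then $\|\boldsymbol y\|_2^2=\binom{2q}q$ and
$$\gamma_1(\boldsymbol y)^2=\sup_{\lambda\in\mathbb R}\frac{y(\lambda)^2}{\sum_{k=0}^{4q}\lambda^{2k}}.$$
The quotient is invariant under $\lambda\mapsto1/\lambda$, and it is at most $(4/27)^q$ on $[-1,1]$. The captured fraction is thus exponentially small in $N$. By Theorem 2, a sufficiently large fixed order $n$ captures at least $1.99\,n/N$ of the same data, whenever $N>2n$.

**Example 3** The record in [14, Example 3] has $N=10$ and $\|\boldsymbol y\|_2^2\approx8.39$. The optimal values reported there give the following comparison.

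| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $s_n(\boldsymbol y)/\lVert\boldsymbol y\rVert_2^2$ | 0.97 | 0.45 | 0.20 | $7\cdot10^{-5}$ |
| $1-2n/N$ | 0.8 | 0.6 | 0.4 | 0.2 |

Only the first-order misfit exceeds the leading term of (6). The table is merely illustrative: our constant $C$ is large, and the proved upper bound is vacuous at these orders.

## 8 Conclusions and Future Work

As the order grows, the share of the energy that LS realization is guaranteed to capture becomes equal, to leading order, to the model's share $2n/N$ of the degrees of freedom. The reason is that free poles can reproduce any frequency band with about half its Nyquist count, without any positivity assumption on the spectrum.

Three questions remain open.

- For $n/N$ bounded away from $0$ and $1/2$, the remainder $N\rho(N,n)-(N-2n)$ lies between constant multiples of $\log N$ and $\log^2N$. We have not determined its exact order.
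- When $N-2n=O(\log^2N)$, the bounds (6) do not give the leading term of the small quantity $\rho(N,n)$ itself.
- Our argument treats a single output, and it relies on the symmetry in Lemma 1. For $p$ outputs, counting parameters suggests the fraction $(p+1)n/(pN)$, which we have not proved.
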